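# Rounding Sums-of-Squares Taylor Models: Global Steps and Certified Third-Order Minimizers at Optimal Evaluation Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Cartis and Zhu showed that a $p$th-order regularization method whose subproblems are semidefinite programs (SDPs) finds an $\epsilon$-stationary point of a nonconvex function of $n$ variables in $\mathcal O(\epsilon^{-2})$ evaluations. We improve both the rate and the quality of the point found. Instead of convexifying the Taylor model, we round its sum-of-squares (SoS) relaxation. One SDP and one line search then solve the NP-hard quartically regularized cubic subproblem *globally*, up to a factor $720n$ in the regularization weight.

For every $p\ge3$, this step gives a deterministic adaptive method that uses $\mathcal O(\epsilon^{-(p+1)/p})$ evaluations, which is optimal, and $\mathcal O(n^{1/3}\epsilon^{-4/3})$ SDPs. Its output $x$ is $\epsilon$-stationary and has an SoS certificate of third-order optimality, which implies
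$$f(y)\ge f(x)-2\epsilon\|y-x\|-\mathcal O(n)\|y-x\|^4\qquad\text{for }\|y-x\|\le1.$$
No power above $4$ is attainable in polynomial time unless P = NP. If the Hessians have a bounded number of eigenvalues near zero, the number of SDPs also falls to $\mathcal O(\epsilon^{-(p+1)/p})$.

## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^n}f(x),$$
where $f$ is possibly nonconvex, is bounded below, and has a Lipschitz continuous $p$th derivative for some $p\ge3$. High-order methods compute steps from the Taylor polynomial
$$T_p(x,s)=f(x)+\sum_{j=1}^p\frac1{j!}\nabla^jf(x)[s]^j.$$
The adaptive regularization method AR$p$ adds a multiple of $\|s\|^{p+1}$ to it. It reaches $\|\nabla f(x)\|\le\epsilon$ in $\mathcal O(\epsilon^{-(p+1)/p})$ evaluations [5, 9], and no better dimension-free order is possible [8]. This bound leaves out the cost of the subproblems, whose global solution is NP-hard for $p\ge3$.

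Ahmadi, Chaudhry and Zhang [1] regularize $T_p$ until it is SoS-convex, so that an SDP minimizes it. Cartis and Zhu [11] made this construction adaptive and proved an $\mathcal O(\epsilon^{-2})$ evaluation bound for nonconvex $f$. The SDP-based third-order method of Cai, Zhu, Cartis and Zardini [6] has the same bound. More recently, Cartis and Zhu [12, 20] showed that the SoS relaxation of a nonconvex model with a nonzero linear term is exact above a regularization threshold. That threshold depends on the coefficients of the model, while the AR$p$ analysis needs a weight that stays bounded as the gradient tends to zero.

We allow the relaxation to be inexact, and show that a relaxation gap always yields a descent step that compensates for it. There are three contributions.

1. **A global step (Theorem 3.3).** For every cubic polynomial $P$ and every $\omega>0$, one SDP and a deterministic rounding give a point $s$ with
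$$P(s)+\frac\omega4\|s\|^4\le\min_{y\in\mathbb R^n}\Big\{P(y)+\frac{720n\,\omega}4\|y\|^4\Big\}.\tag{1}$$
Nothing is assumed about the coefficients of $P$.

2. **An improved complexity theorem (Theorem 4.2).** Under the assumptions of [11], the evaluation bound becomes $\mathcal O(\epsilon^{-(p+1)/p})$ for both odd and even $p$, with a constant independent of $n$. The number of SDPs is $\mathcal O(n^{1/3}\epsilon^{-4/3})$. The output is a certified approximate third-order minimizer, where [11] guarantees only a small gradient.

3. **Optimal order with polynomial work per evaluation (Theorem 4.3).** If the Hessians have boundedly many eigenvalues near zero, then for every $p$ and all small $\epsilon$ a bounded number of SDPs per evaluation suffices.

Section 2 describes the model and the algorithm. Section 3 proves (1) and bounds the regularization parameters. Section 4 contains the complexity analysis, Section 5 discusses sharpness, and Section 6 concludes.

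For first-order stationarity, each of our two exponents is known separately. The exponent $(p+1)/p$ is that of AR$p$. Hinder [14] used cutting planes to obtain expected running time $\mathrm{poly}(n)\,\tilde{\mathcal O}(\epsilon^{-4/3})$, with an evaluation bound of that same order. These results give neither a tractable global step nor third-order optimality. Third-order minimizers were first computed in polynomial time by Anandkumar and Ge [2]; see [21] for an adaptive variant. The method of [2] is randomized, uses a different third-order measure, and takes $\mathcal O(\epsilon_1^{-3/2}+\epsilon_2^{-3})$ iterations for gradient and curvature tolerances $\epsilon_1,\epsilon_2$. Our exponents for the number of subproblems are $4/3$ and $2$. Cartis, Gould and Toint [10] treat optimality of any order, but assume global minimization of polynomials over a ball.

Several of our tools are borrowed. Testing the third derivative on nested eigenspaces of the Hessian is an idea of [2]. Bounding cubic forms through slices and polarization is standard [13], and SoS rounding for cubic forms is studied in [15]. We use Lasserre's relaxation [16] from the pseudo-expectation viewpoint of [3]. Turning a failed certificate into descent follows the principle of [7]. To our knowledge, (1) is new, as is its proof by recentring at the first moments and testing at a scale set by the relaxation gap.

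## 2 The Rounded SoS Taylor Model with Adaptive Regularization

Vector norms are Euclidean and tensor norms are the induced multilinear norms. Throughout, $H$ is a symmetric matrix and $\mathcal T$ is a symmetric third-order tensor. A polynomial is *SoS* if it is a sum of squares of polynomials.

**Definition 2.1 (Certified pair).** The pair $(H,\mathcal T)$ is *$(\delta,M)$-certified* if
$$\tfrac12(H+\delta I)[y]^2+\tfrac16\mathcal T[y]^3+\tfrac M4\|y\|^4$$
is SoS in $y$.

One SDP decides this property. It persists when $\delta$ or $M$ increases. The sum of a $(\delta,M)$-certified pair and a $(\delta',M')$-certified pair is $(\delta+\delta',M+M')$-certified.

**Definition 2.2 (Certified minimizer).** A point $x$ is an *$(\epsilon_1,\epsilon_2,M)$-minimizer* of $f$ if $\|\nabla f(x)\|\le\epsilon_1$ and $(\nabla^2f(x),\nabla^3f(x))$ is $(\epsilon_2,M)$-certified.

Restricting the certificate to lines shows that, at such a point,
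$$\nabla^2f(x)\succeq-\epsilon_2I,\qquad\big(\nabla^3f(x)[u]^3\big)^2\le18M\big(\nabla^2f(x)[u]^2+\epsilon_2\big)\quad\text{for all }\|u\|=1.$$
For $\epsilon_1=\epsilon_2=0$ we recover the third-order optimality conditions of [2].

**The model and its relaxation.** Let $P$ be a polynomial of degree at most three with $P(0)=0$. For $\delta\ge0$ and $\omega>0$, put
$$\Omega=720n\omega,\qquad m(y)=P(y)+\frac\delta2\|y\|^2+\frac\Omega4\|y\|^4.$$
This model need not be convex. Its relaxation is
$$m^{\rm sos}=\min\{\ell(m):\ \ell(1)=1,\ \ell(q^2)\ge0\text{ whenever }\deg q\le2\},\tag{2}$$
where $\ell$ ranges over linear functionals on polynomials of degree at most four. This is an SDP with a matrix of order $\binom{n+2}2$. Point evaluations are feasible, so $m^{\rm sos}\le\min m\le0$.

The minimum in (2) is attained. Indeed, with $N=\ell(\|y\|^4)$, the Cauchy–Schwarz inequality gives $|\ell(y^\alpha)|\le N^{|\alpha|/4}$ for $1\le|\alpha|\le4$. Hence $\ell(m)\ge\Omega N/4-\mathcal O(1+N^{3/4})$, and the sublevel sets of (2) are compact.

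**The test.** When $H+\delta I\succ0$, let $a_1\le\dots\le a_n$ be its eigenvalues, with orthonormal eigenvectors $e_1,\dots,e_n$. Define
$$\tau_i=\max\{|\mathcal T[e_i,v,v]|:\ v\in\mathrm{span}(e_1,\dots,e_i),\ \|v\|=1\}.\tag{3}$$
Each $\tau_i$ is the spectral norm of a symmetric matrix of order $i$.

> **Test$(H,\mathcal T,\delta,\omega)$**, for $\delta,\omega>0$.
>
> 1. If $\lambda_{\min}(H)\le-\delta/2$, return a corresponding unit eigenvector $u$.
> 2. Otherwise, if $\tau_i^2\le450\omega a_i$ for all $i$, return *pass*.
> 3. Otherwise, take an index $i$ that violates this inequality and a maximizer $v$ in (3). Normalize the nonzero vectors among $\pm(v+e_i)$, $\pm(v-e_i)$, $\pm e_i$, and return the one, $u$, with the smallest $\mathcal T[u]^3$.

> **Step$(P,\delta,\omega)$**
>
> 1. Solve (2) for $\ell$. Set
> $$\mu=(\ell(y_1),\dots,\ell(y_n)),\qquad\xi=m(\mu)-m^{\rm sos}\ge0,\qquad\delta'=\delta+\sqrt{32\omega\xi}.$$
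> 2. If $\delta'=0$, or if Test$(\nabla^2P(\mu),\nabla^3P,\delta',\omega)$ passes, return $s=\mu$.
> 3. Otherwise, let $u$ be the vector from the test. Return $s=\mu+tu$, where $t\in\mathbb R$ minimizes $P(\mu+tu)+\frac\omega2t^4$.

Fix a constant $c_p$ such that $\big\|\nabla^j\|z\|^{p+1}\big\|\le c_p\|z\|^{p+1-j}$ for $1\le j\le4$, and put $b=1+c_p$. Such a constant exists by homogeneity. It is independent of $n$ because $z$ and four directions span at most five dimensions. For $p=3$ we take $c_3=24$.

An *evaluation* returns $f$ and its first $p$ derivatives at one point.

> **Algorithm 1: AR$p$ with rounded SoS Taylor models**
>
> **Initialization.** Given $x_0$ and $\epsilon_1,\epsilon_2\in(0,1]$, evaluate at $x_0$. Set $\sigma=\omega=1$ and $k=0$.
>
> **Step 1: Model construction.** Set $\omega:=\max\{\omega,b\sigma\}$, $z:=0$ and
> $$F(y)=T_p(x_k,y)-f(x_k)+\sigma\|y\|^{p+1},$$
> $$\rho=\min\Big\{\Big(\frac{\epsilon_1}{2b\sigma}\Big)^{1/p},\Big(\frac{\epsilon_2}{4b\sigma}\Big)^{1/(p-1)}\Big\},\qquad D=\frac\sigma2\rho^{p+1}.$$
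>
> **Step 2: Step computation.** While $\|z\|<\rho$ and $F(z)>-D$, perform the following inner iteration. With $\Omega=720n\omega$, set
> $$r=\min\Big\{\Big(\frac{\epsilon_1}{6\Omega}\Big)^{1/3},\Big(\frac{\epsilon_2}{6\sqrt{\Omega\omega}}\Big)^{1/2}\Big\},\qquad\delta=\sqrt{\Omega\omega}\,r^2,\qquad d=\frac{\Omega r^4}{32}.$$
> Let $P$ be the cubic Taylor polynomial of $F(z+\cdot)-F(z)$ at $0$, and let $s=\mathrm{Step}(P,\delta,\omega)$.
>
> - (a) If $F(z+s)\le F(z)$ and $z+s$ is an $(\epsilon_1/2,\epsilon_2/2,226n\omega)$-minimizer of $F$, set $z:=z+s$ and leave the loop.
> - (b) Otherwise, if $F(z+s)\le F(z)-d$, set $z:=z+s$.
> - (c) Otherwise, double $\omega$.
>
> **Step 3: Test for termination.** Evaluate at $x_k+z$. If $f(x_k+z)\le f(x_k)$ and $x_k+z$ is an $(\epsilon_1,\epsilon_2,227n\omega)$-minimizer of $f$, return it.
>
> **Step 4: Acceptance and update.** If $f(x_k+z)\le f(x_k)-D$, the iteration is *successful* and $x_{k+1}=x_k+z$. Otherwise set $x_{k+1}=x_k$ and double $\sigma$. Increase $k$ and go to Step 1.

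**Remark 2.1 (Cost).** An inner iteration makes no evaluation of $f$. It solves at most two SDPs, $n+1$ symmetric eigenvalue problems and one univariate quartic problem. Step 3 solves one more SDP. Every SDP has a matrix of order at most $\binom{n+2}2$, whatever the value of $p$. As in [11], the analysis treats subproblems as solved exactly, and we make no claim about bit complexity.

## 3 Upper Bounds on the Regularization Parameters

We use the two assumptions of [11], with the Lipschitz constant rescaled.

**Assumption 1.** The function $f$ is $p$ times continuously differentiable and $f\ge f_{\rm low}$. For some $L\ge1$ and all $x,y$, we have $\|\nabla^pf(x)-\nabla^pf(y)\|\le L\|x-y\|$.

**Assumption 2.** There is a constant $\Lambda$ such that $\|\nabla^jf(x_k)\|\le\Lambda$ for all $k$ and $1\le j\le p$.

Write $\Delta=f(x_0)-f_{\rm low}$. Assumption 1 and Taylor's theorem give
$$\|\nabla^jf(x+z)-\nabla_z^jT_p(x,z)\|\le\frac{L}{(p+1-j)!}\|z\|^{p+1-j},\qquad0\le j\le3.\tag{4}$$

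### 3.1 A Uniform Bound on the Regularization Needed for Rounding

**Lemma 3.1 (Explicit certificate).** If $H+\delta I\succ0$, then $(H,\mathcal T)$ is $\big(\delta,\frac12\sum_i\tau_i^2/a_i\big)$-certified.

*Proof.* Write $y=\sum_iy_ie_i$, and put $w_i=\sum_{j\le i}y_je_j$ and $w_0=0$. Telescoping gives
$$\mathcal T[y]^3=\sum_i\big(\mathcal T[w_i]^3-\mathcal T[w_{i-1}]^3\big)=\sum_iy_iQ_i(y),$$
where
$$Q_i(y)=\mathcal T[e_i,w_i,w_i]+\mathcal T[e_i,w_i,w_{i-1}]+\mathcal T[e_i,w_{i-1},w_{i-1}].$$
By (3), $|Q_i(y)|\le3\tau_i\|y\|^2$. The quadratic forms $3\tau_i\|y\|^2\pm Q_i$ are therefore nonnegative, hence SoS, and so is their product. It remains to sum over $i$ the identities
$$\frac{a_i}2y_i^2+\frac{y_iQ_i}6+\frac{\tau_i^2}{8a_i}\|y\|^4=\frac{a_i}2\Big(y_i+\frac{Q_i}{6a_i}\Big)^2+\frac{(3\tau_i\|y\|^2-Q_i)(3\tau_i\|y\|^2+Q_i)}{72a_i}.\qquad\square$$

**Corollary 3.1 (Perturbations).** If $\|H\|\le\beta$ and $\|\mathcal T\|\le\tau$, with $\beta>0$, then $(H,\mathcal T)$ is $(2\beta,n\tau^2/(2\beta))$-certified.

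*Proof.* Apply Lemma 3.1 with $\delta=2\beta$, for which $a_i\ge\beta$ and $\tau_i\le\tau$. $\square$

**Lemma 3.2 (Certificate or descent).** If Test$(H,\mathcal T,\delta,\omega)$ passes, then $(H,\mathcal T)$ is $(\delta,225n\omega)$-certified. If it returns $u$, then for every $\alpha\in\mathbb R$ the polynomial
$$q(t)=\alpha t+\tfrac12H[u]^2t^2+\tfrac16\mathcal T[u]^3t^3+\tfrac\omega2t^4$$
satisfies $\min q\le-\delta^2/(32\omega)$.

*Proof.* The first claim follows from Lemma 3.1.

Suppose that $u$ comes from item 1 of the test. Choose $t$ with $t^2=\delta/(4\omega)$ and $\alpha t\le0$. Then $q(t)\le-\delta t^2/4+\omega t^4/2=-\delta^2/(32\omega)$.

Suppose that $u$ comes from item 3, so that $a_i>\delta/2$. We have
$$6\mathcal T[e_i,v,v]=\mathcal T[v+e_i]^3-\mathcal T[v-e_i]^3-2\mathcal T[e_i]^3,\qquad\|v+e_i\|^3+\|v-e_i\|^3\le8.$$
Hence $\mathcal T[u]^3\le-\frac35\tau_i$. Put $\theta=\sqrt{a_i/(2\omega)}$. The violated inequality reads $\tau_i>30\omega\theta$, so $\mathcal T[u]^3\le-18\omega\theta$. Since $u\in\mathrm{span}(e_1,\dots,e_i)$, we also have $H[u]^2\le a_i=2\omega\theta^2$. The following average cancels the linear term:
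$$\tfrac13q(2\theta)+\tfrac23q(-\theta)=H[u]^2\theta^2+\tfrac13\mathcal T[u]^3\theta^3+3\omega\theta^4\le-\omega\theta^4.$$
Finally, $\omega\theta^4=a_i^2/(4\omega)\ge\delta^2/(16\omega)$. $\square$

**Theorem 3.3 (Global step).** The point $s=\mathrm{Step}(P,\delta,\omega)$ satisfies one of the following.

- **(E)** The relaxation is exact and $s$ is a global minimizer of $m$. If $\delta>0$, the pair $(\nabla^2P(s),\nabla^3P)$ is $(\delta,225n\omega)$-certified.
- **(R)** $\displaystyle P(s)+\frac\omega4\|s\|^4\le m^{\rm sos}-\frac{\delta^2}{32\omega}$.

In both cases $P(s)+\frac\omega4\|s\|^4\le\min m\le0$. Taking $\delta=0$ gives (1).

*Proof.* If $\delta'=0$, then $\delta=\xi=0$ and (E) holds. Assume $\delta'>0$. Put $H=\nabla^2P(\mu)$, $\mathcal T=\nabla^3P$ and $w=y-\mu$, so that $\ell(w)=0$. Direct expansion gives
$$\|\mu+w\|^4=\|\mu\|^4+4\|\mu\|^2\mu^Tw+\tfrac13\|w\|^4+2\big(\|\mu\|^2\|w\|^2-(\mu^Tw)^2\big)+6\big(\mu^Tw+\tfrac13\|w\|^2\big)^2.$$
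The last two terms are SoS in $w$. Expand $m$ about $\mu$ and apply $\ell$. The linear terms vanish, and we obtain
$$-\xi=\ell(m)-m(\mu)\ge\ell\Big(\tfrac12(H+\delta I)[w]^2+\tfrac16\mathcal T[w]^3+60n\omega\|w\|^4\Big).\tag{5}$$

*Case 1: the test passes.* By Lemma 3.2, $(H,\mathcal T)$ is $(\delta',225n\omega)$-certified, and $\ell$ is nonnegative on the certificate. Subtract the certificate in (5), and then complete the square in $\|w\|^2$:
$$-\xi\ge\ell\Big(-\frac{\delta'-\delta}2\|w\|^2+\frac{15}4n\omega\|w\|^4\Big)\ge-\frac{(\delta'-\delta)^2}{60n\omega}=-\frac{8\xi}{15n}.$$
Since $\xi\ge0$, this forces $\xi=0$. Thus $m(\mu)=m^{\rm sos}\le\min m$ and $\delta'=\delta$, which is (E).

*Case 2: the test returns $u$.* Lemma 3.2 with $\alpha=\nabla P(\mu)^Tu$ gives
$$P(s)+\frac\omega2t^4\le P(\mu)-\frac{\delta'^2}{32\omega}\le P(\mu)-\xi-\frac{\delta^2}{32\omega}.$$
Convexity of the fourth power, with weights $1/5$ and $4/5$, gives $\|s\|^4\le125\|\mu\|^4+2t^4$. Since $125\omega\le\Omega$,
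$$P(s)+\frac\omega4\|s\|^4\le m(\mu)-\xi-\frac{\delta^2}{32\omega},$$
which is (R). $\square$

**Corollary 3.2 (Global proximal inequality).** Let Assumption 1 hold with $p=3$. For any $x$, the point $s=\mathrm{Step}(T_3(x,\cdot)-f(x),0,L/6)$ satisfies
$$f(x+s)\le\min_{y\in\mathbb R^n}\big\{f(y)+31nL\|y-x\|^4\big\}.$$

*Proof.* Here $\omega/4=L/24$ and $\Omega/4=30nL$. Apply (4) with $j=0$ to both sides of (1). $\square$

This is a tractable third-order counterpart, for nonconvex $f$, of the inequality that Nesterov and Polyak [19] proved for cubic regularization.

### 3.2 Uniform Upper Bounds on $\sigma$ and $\omega$

**Lemma 3.4 (Upper bound for $\sigma$).** Under Assumption 1, an outer iteration with $\sigma\ge L$ does not double $\sigma$. Hence $\sigma\le2L$ throughout, and at most $1+\log_2L$ outer iterations are unsuccessful.

*Proof.* The inner loop maintains $F(z)\le0$. By (4),
$$f(x_k+z)-f(x_k)\le F(z)-\frac\sigma2\|z\|^{p+1}\le0.$$
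If $\|z\|\ge\rho$ or $F(z)\le-D$, the middle expression is at most $-D$, and $\sigma$ is not doubled.

Otherwise the loop ended through (a), with $\|z\|<\rho$. By (4) and the definition of $b$,
$$\|\nabla^jf(x_k+z)-\nabla^jF(z)\|\le b\sigma\rho^{p+1-j},\qquad j=1,2,3.$$
For $j=1$ this gives $\|\nabla f(x_k+z)\|\le\epsilon_1$. By Corollary 3.1, the differences for $j=2,3$ form a $(2b\sigma\rho^{p-1},\,nb\sigma\rho^{p-3}/2)$-certified pair. These parameters are at most $\epsilon_2/2$ and $n\omega$, because $\rho\le1$ and $\omega\ge b\sigma$. Adding the certificate from (a) shows that the algorithm stops in Step 3. $\square$

**Lemma 3.5 (Inner iterations with large $\omega$).** If $\|\nabla^4F\|\le\omega$ on the segment $[z,z+s]$, then (a) or (b) applies.

*Proof.* Taylor's theorem gives $F(z+s)-F(z)\le P(s)+\omega\|s\|^4/24$. In case (R) of Theorem 3.3, this is at most $-\delta^2/(32\omega)=-d$.

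In case (E), $m(s)\le0$ gives $F(z+s)-F(z)\le-\Omega\|s\|^4/8\le0$. This is at most $-d$ if $\|s\|\ge r$. Suppose instead that $\|s\|<r$. From $\nabla m(s)=0$ we obtain
$$\|\nabla F(z+s)\|\le\delta r+\Omega r^3+\omega r^3\le3\Omega r^3\le\epsilon_1/2.$$
Moreover,
$$\|\nabla^2F(z+s)-\nabla^2P(s)\|\le\omega r^2,\qquad\|\nabla^3F(z+s)-\nabla^3P\|\le\omega r.$$
By Corollary 3.1, these two differences form a $(2\omega r^2,n\omega/2)$-certified pair. Add the certificate from (E). Since $\delta+2\omega r^2\le3\delta\le\epsilon_2/2$, condition (a) holds. $\square$

**Theorem 3.6 (Upper bound for $\omega$).** Under Assumptions 1–2, there are constants $\omega_{\max}$ and $R$, depending only on $p,L,\Lambda$, such that $\omega\le\omega_{\max}$ and $\|z\|\le R$ throughout. For $p=3$, Assumption 1 alone gives $\omega=25\sigma\le50L$ in every inner iteration.

*Proof.* For $p=3$ we have $\|\nabla^4F\|\le24\sigma\le\omega$ everywhere. By Lemma 3.5, (c) never occurs.

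For general $p$, inner iterations start in the unit ball. Since $\sigma\le2L$, the first three derivatives of $F$ are bounded there by some $G=G(p,L,\Lambda)$. If $\|s\|\ge1$, then Theorem 3.3 and $\omega\ge1$ give
$$\tfrac14\|s\|^4\le-P(s)\le\tfrac53G\|s\|^3.$$
So every segment $[z,z+s]$ lies in the ball of radius $R=2+7G$. On that ball $\|\nabla^4F\|\le K$ for some $K=K(p,L,\Lambda)$. By Lemma 3.5, $\omega$ is doubled only when $\omega<K$. Hence $\omega\le\max\{2K,2bL\}$. $\square$

## 4 Convergence and Complexity Analysis

Below, $C_p$ denotes a positive constant depending only on $p$. The letter $C$ denotes a positive constant depending only on $p,L,\Lambda$, and only on $L$ when $p=3$. Neither depends on $n$ or on the tolerances.

### 4.1 Bounding the Decrease in Outer and Inner Iterations

**Lemma 4.1.** Under Assumption 1, every inner loop is finite, and $D_{\min}\le D\le1$, where
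$$D_{\min}^{-1}=C_p\max\big\{L^{1/p}\epsilon_1^{-(p+1)/p},\ L^{2/(p-1)}\epsilon_2^{-(p+1)/(p-1)}\big\}.$$
If Assumption 2 holds or $p=3$, then $d\ge d_{\min}$, where
$$d_{\min}^{-1}=C\big(n^{1/3}\epsilon_1^{-4/3}+\epsilon_2^{-2}\big).$$
In that case each inner loop has at most $1+D/d_{\min}$ iterations of type (b).

*Proof.* Substituting $\rho$ and $r$ gives
$$D=\frac12\min\Big\{\sigma^{-\frac1p}\Big(\frac{\epsilon_1}{2b}\Big)^{\frac{p+1}p},\ \sigma^{-\frac2{p-1}}\Big(\frac{\epsilon_2}{4b}\Big)^{\frac{p+1}{p-1}}\Big\},\qquad d=\frac1{32}\min\Big\{\frac{(\epsilon_1/6)^{4/3}}{\Omega^{1/3}},\ \frac{\epsilon_2^2}{36\omega}\Big\}.\tag{6}$$
The bounds on $D$ and $d$ follow from $1\le\sigma\le2L$ and Theorem 3.6. Each iteration of type (b) starts with $-D<F(z)\le0$ and lowers $F$ by at least $d_{\min}$, which bounds their number.

Without Assumption 2, apply the same argument to one inner loop, taking $\Lambda$ to be the largest derivative norm at $x_0,\dots,x_k$. It shows that (b) and (c) occur finitely often in that loop. $\square$

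### 4.2 Overall Complexity Bound

**Theorem 4.2 (Complexity of Algorithm 1).** Let $p\ge3$ and let Assumption 1 hold. Algorithm 1 returns an $(\epsilon_1,\epsilon_2,M)$-minimizer $x$ of $f$, with $f(x)\le f(x_0)$ and $M=227n\omega$, after at most
$$3+\log_2L+C_p\,\Delta\max\big\{L^{1/p}\epsilon_1^{-(p+1)/p},\ L^{2/(p-1)}\epsilon_2^{-(p+1)/(p-1)}\big\}$$
evaluations. If Assumption 2 holds or $p=3$, then $M\le Cn$, and the algorithm solves at most
$$C(1+\Delta)\big(n^{1/3}\epsilon_1^{-4/3}+\epsilon_2^{-2}\big)$$
SDPs.

*Proof.* Each successful iteration lowers $f$ by at least $D_{\min}$, so there are at most $\Delta/D_{\min}$ of them. By Lemma 3.4, the algorithm stops in Step 3 after
$$N\le2+\log_2L+\Delta/D_{\min}$$
outer iterations. It makes $N+1$ evaluations. The bound on $M$ follows from Theorem 3.6.

The values of $D$ sum to at most $\Delta$ over the successful iterations, and to at most $2+\log_2L$ over the others. Case (a) occurs at most once per outer iteration, and (c) occurs at most $\log_2\omega_{\max}$ times in all. By Lemma 4.1, the total number of inner iterations is therefore at most
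$$2N+\log_2\omega_{\max}+\frac{\Delta+2+\log_2L}{d_{\min}}.$$
Since $(p+1)/p\le4/3$ and $(p+1)/(p-1)\le2$, Remark 2.1 gives the stated number of SDPs. $\square$

The evaluation bound has the same orders as the AR$p$ bound for second-order points [9]. The third-order certificate thus costs no extra order of evaluations.

**Corollary 4.1.** Let Assumptions 1–2 hold, and take $\epsilon_1=\epsilon$ and $\epsilon_2=\epsilon^{2/3}$. Algorithm 1 uses $\mathcal O(\epsilon^{-(p+1)/p})$ evaluations and $\mathcal O(n^{1/3}\epsilon^{-4/3})$ SDPs. Its output satisfies $\|\nabla f(x)\|\le\epsilon$ and
$$f(y)\ge f(x)-2\epsilon\|y-x\|-Cn\|y-x\|^4\qquad\text{whenever }\|y-x\|\le1.\tag{7}$$
For $p=3$, Assumption 2 is unnecessary and (7) holds for all $y\in\mathbb R^n$.

*Proof.* The counts follow from $\frac{2(p+1)}{3(p-1)}\le\frac{p+1}p$. With $t=\|y-x\|$, the certificate gives
$$T_3(x,y-x)\ge f(x)-\epsilon t-\tfrac12\epsilon^{2/3}t^2-\tfrac M4t^4,$$
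and $\epsilon^{2/3}t^2=(\epsilon t)^{2/3}(t^4)^{1/3}\le\epsilon t+t^4$.

For $p=3$, conclude by (4). For $p\ge4$, the point $x$ lies within distance $R$ of an iterate, so its derivatives of order at most $p$ are bounded by $C$. Hence $|f(y)-T_3(x,y-x)|\le Ct^4$ for $t\le1$. $\square$

**Remark 4.1 (Work between evaluations).** For $p=3$, equation (6) and $\omega=25\sigma$ give $D/d=\mathcal O(n^{1/3})$. So each evaluation is followed by $\mathcal O(n^{1/3})$ SDPs, whatever the tolerances. For $p\ge4$, the corresponding bound in the setting of Corollary 4.1 is $\mathcal O(n^{1/3}\epsilon^{-(p-3)/(3p)})$. We do not remove this dependence on $\epsilon$ for general $f$. The next result removes it under a condition on the Hessians.

#### 4.2.1 Improved Complexity for Functions with Few Flat Directions

**Assumption 3.** There are $\gamma>0$ and an integer $\nu\ge0$ such that each $\nabla^2f(x_k)$ has at most $\nu$ eigenvalues in $(-\gamma,\gamma)$.

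This allows singular Hessians and any number of negative eigenvalues. We start the inner loop from a point given by a truncated form of the classical Lyapunov–Schmidt reduction.

**Theorem 4.3.** Let Assumptions 1–3 hold, with $\epsilon_1=\epsilon$ and $\epsilon_2=\epsilon^{2/3}$. There is $\epsilon_0=\epsilon_0(p,L,\Lambda,\gamma)>0$ such that, for $\epsilon\le\epsilon_0$, the choice $z:=0$ in Step 1 can be replaced by a point $z_0$ with the following properties.

1. Theorem 4.2 and Corollary 4.1 remain valid.
2. Each outer iteration solves $\mathcal O(1+n^{1/3}\epsilon^{2/3})$ SDPs. In particular, for $\epsilon\le n^{-1/2}$ the total is $\mathcal O(\epsilon^{-(p+1)/p})$, with a constant independent of $n$.
3. For fixed $p$ and $\nu$, computing $z_0$ takes one eigendecomposition, a number of operations polynomial in $n$, and one polynomial optimization problem whose dimension and degree are bounded in terms of $p$ and $\nu$.

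*Proof.* Constants in $\mathcal O(\cdot)$ depend only on $p,L,\Lambda,\gamma$. Since $\rho\le\epsilon^{1/p}$, we may take $\rho$ as small as needed. Put $g=\nabla f(x_k)$ and $H=\nabla^2f(x_k)$. We have $D\le L\rho^4$, and on the unit ball
$$F(z)=g^Tz+\tfrac12H[z]^2+\mathcal O(\|z\|^3).$$

*Case 1: $\lambda_{\min}(H)\le-\gamma$.* Let $z_0$ be a corresponding eigenvector of norm $\rho$ with $g^Tz_0\le0$. Then $F(z_0)\le-\gamma\rho^2/2+\mathcal O(\rho^3)\le-D$, and the inner loop is skipped.

*Case 2: $\|g\|\ge\rho^{3/2}$.* Take $z_0=-\rho^2g/\|g\|$. Then $F(z_0)\le-\rho^{7/2}+\mathcal O(\rho^4)\le-D$, and the loop is again skipped.

*Case 3: neither holds.* Write $z=(u,v)$ in eigencoordinates of $H$, where $u$ corresponds to the eigenvalues in $(-\gamma,\gamma)$. The remaining block $B$ of $H$ satisfies $B\succeq\gamma I$. For $\|u\|\le\rho$, define
$$\Phi_u(v)=v-B^{-1}\nabla_vT_p(x_k,(u,v)).$$
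For $\|v\|\le\rho$ we have $\nabla_vT_p=g_v+Bv+\mathcal O(\rho^2)$ and $\nabla^2_{vv}T_p=B+\mathcal O(\rho)$. Thus $\|\Phi_u(v)\|=\mathcal O(\rho^{3/2})\le\rho$, and $\Phi_u$ has Lipschitz constant $\mathcal O(\rho)$ on this ball.

Let $V(u)$ be the result of applying $\Phi_u$ to $0$ a total of $p-1$ times. Then $V$ is a polynomial map of degree at most $(p-1)^{p-1}$, and $\|V(u)-\Phi_u(V(u))\|=\mathcal O(\rho^p)$. The gradient of the regularization term is also $\mathcal O(\rho^p)$, so
$$\|\nabla_vF(u,V(u))\|=\mathcal O(\rho^p).$$
The function $F(u,\cdot)$ is $\gamma/2$-strongly convex on $\|v\|\le\rho$. Consequently $F(u,V(u))\le F(u,v)+\mathcal O(\rho^{2p})$ for all such $v$.

Let $u_*$ minimize $F(u,V(u))$ over $\|u\|\le\rho$. Let $z_0$ be whichever of $0$ and $(u_*,V(u_*))$ has the smaller value of $F$. Then
$$F(z_0)\le\min_{\|z\|\le\rho}F(z)+\mathcal O(\epsilon^2).$$
Every iteration of type (b), except possibly the last, ends in $\|z\|<\rho$. There are therefore at most $1+\mathcal O(\epsilon^2/d_{\min})=\mathcal O(1+n^{1/3}\epsilon^{2/3})$ of them. Cases (a) and (c) occur $\mathcal O(1)$ times.

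In all three cases $F(z_0)\le0$ and $\|z_0\|\le2\rho\le1$. The earlier proofs use nothing else about the starting point, so claims 1 and 2 follow.

For claim 3, introduce a variable $t\ge0$ with $t^2=\|u\|^2+\|V(u)\|^2$. Finding $u_*$ becomes a polynomial problem in at most $\nu+1$ variables, of degree bounded in terms of $p$. It is solvable by standard real algebraic methods [4]. Its coefficients come from a bounded number of polynomial compositions in at most $\nu$ variables, which take a number of operations polynomial in $n$. $\square$

## 5 Sharpness of the Theoretical Bounds

The evaluation order in Corollary 4.1 matches the lower bound of [8]. We now show that no choice of parameters in the convexified models of [11] attains it, and that the power in (7) cannot be raised.

**Proposition 5.1 (Convexified models).** Let $\epsilon\le1/4$, $f(x)=\cos x_2-\sin(2\epsilon x_1)$ and $x_0=0$. Suppose that each accepted step minimizes a convex model
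$$T_p(x_k,s)+\tfrac{\lambda_k}2\|s\|^2+\sigma_k\|s\|^{p'},$$
where $\sigma_k>0$ and $p'>p$ is even. Then at least $\epsilon^{-2}/16$ steps are needed to reach $\|\nabla f\|\le\epsilon$. Assumptions 1–3 hold along these iterates with constants independent of $\epsilon$.

*Proof.* Suppose that $x_k=(t,0)$. Convexity at $s=0$ forces $\lambda_k\ge1$. A coercive convex polynomial has a unique minimizer, and the model is even in $s_2$, so the step has $s_2=0$.

At $s=(\pm8\epsilon,0)$, the $s_1$-derivative of $T_p$ has modulus at most $2\epsilon e^{16\epsilon^2}<8\epsilon$. The $s_1$-derivative of the model there has the sign of $s_1$, so the step has $|s_1|<8\epsilon$.

Finally, $\|\nabla f(t,0)\|=2\epsilon|\cos(2\epsilon t)|>\epsilon$ for $|t|\le1/(2\epsilon)$, which gives the count. The function and each of its derivatives are bounded uniformly in $\epsilon$, and Assumption 3 holds with $\nu=\gamma=1$. $\square$

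The next result is a quantitative variant of the hardness arguments in [2, 18].

**Proposition 5.2 (The power four).** Fix $p\ge3$ and $c,\eta>0$. Unless P = NP, no algorithm running in time polynomial in $n$ and $1/\epsilon$ always returns a point $x$ with $\|\nabla f(x)\|\le\epsilon$ and
$$f(y)\ge f(x)-2\epsilon\|y-x\|-cn^c\|y-x\|^{4+\eta}\qquad\text{whenever }\|y-x\|\le1.\tag{8}$$
This holds even for explicit rational functions for which $L$, $\Delta$ and the derivative bounds on $\{f\le f(x_0)\}$ depend only on $p$.

*Proof.* Let $A$ be the adjacency matrix of a graph on $n\ge2$ vertices, and let $1\le j<n$. Put $x_0=0$ and
$$q(x)=\Big(1-\frac1j\Big)\|x\|^4-\sum_{i,l}A_{il}x_i^2x_l^2,\qquad f(x)=\frac{q(x)+\|x\|^6}{(1+\|x\|^2)^2}.$$
Since $|q(x)|\le\|x\|^4$, we have $f\ge-1$, and $\{f\le0\}$ lies in the unit ball. By polarization and the product rule, each derivative of $f$ of order at least two is bounded by a constant depending only on its order. This gives the stated bounds.

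The Motzkin–Straus theorem [17] states that the maximum of $w^TAw$ over the unit simplex is $1-1/h$, where $h$ is the clique number. So $q\ge0$ if $h\le j$. If $h>j$, then $q(u)\le-n^{-2}$ for some unit vector $u$.

Set $t=n^{-N}$ and $\epsilon=t^{10}/2$, where $N$ is a large integer depending only on $c$ and $\eta$. Let $x$ be the returned point.

If $h\le j$, the radial derivative of $f$ at $x$ is at least $\frac12\min\{\|x\|^5,1\}$. Hence $\|x\|\le t^2$.

If $h>j$, then $f(tu)\le-t^4/(8n^2)$. Suppose that $\|x\|\le t^2$. Then $f(x)\ge-t^8$, and (8) at $y=tu$ yields
$$\frac1{8n^2}\le t^4+2t^7+2^{4+\eta}cn^ct^\eta,$$
which is false for large $N$. Comparing $\|x\|$ with $t^2$ therefore decides whether $h>j$. $\square$

**Remark 5.1 (The factor $n$).** For $P(s)=\frac12\|s\|^2-\frac16\mathcal T[s]^3$, the polynomial $P+\frac\omega4\|s\|^4$ takes a negative value along a unit vector $u$ exactly when $(\mathcal T[u]^3)^2>18\omega$. By a search over $\omega$, a version of (1) with factor $\kappa$ would approximate the maximum of a cubic form on the sphere within $\mathcal O(\sqrt\kappa)$. Our factor corresponds to the $\mathcal O(\sqrt n)$ ratio of [13, 15]. We do not claim that it is optimal.

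## 6 Conclusion

Convexifying the Taylor model forces the order $\epsilon^{-2}$, while rounding its SoS relaxation gives a global step at the price of a factor $\mathcal O(n)$ in the regularization. The resulting method has optimal evaluation complexity for every $p\ge3$. It certifies third-order optimality, the highest order attainable in polynomial time unless P = NP.

The number of SDPs has the same order in $\epsilon$ as the number of evaluations when $p=3$, and for every $p$ when the Hessians have few flat directions. For general functions and $p\ge4$, our bound on the number of SDPs remains $\mathcal O(n^{1/3}\epsilon^{-4/3})$. The constants have not been optimized, and the method has not been tested numerically.
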